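# Perpetual Recoding in Fuzzy ART on Independent Inputs with a Density Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The weights of Fuzzy ART converge on every input sequence. We show that its categories need not. Suppose that the inputs are independent, with a density on $[0,1]^M$ that is bounded above and bounded away from zero. Suppose also that they are complement coded, that learning is fast or fast-commit slow-recode, and that the supply of nodes is unlimited. Then for every dimension $M$, every choice parameter $\alpha>0$ and every vigilance $\rho<1$, almost surely a whole ball of patterns changes category infinitely often. Moreover, for all large $n$, the networks obtained after $n$ and after $2n$ inputs disagree on a fixed fraction of the input space with probability bounded away from zero. When only finitely many nodes are committed, all templates that remain in use converge to the same size, and certain overlapping categories exchange their common patterns forever.*

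**Keywords**—Neural network, Clustering, Adaptive resonance theory, Fuzzy ART, Stability, Choice parameter, Recoding.

## 1. INTRODUCTION

Competitive learning can recode familiar patterns indefinitely when its inputs are dense (Grossberg, 1976). Adaptive resonance architectures were designed to prevent this (Carpenter & Grossberg, 1987), and Fuzzy ART extended them to analog data (Carpenter, Grossberg, & Rosen, 1991). Its weights decrease monotonically and therefore converge. The usual formal definition of stability asks that no template return to an earlier value and that only finitely many categories be formed (Moore, 1989; Brito da Silva, Elnabarawy, & Wunsch, 2019). Neither condition says that a given pattern eventually keeps its category.

Huang, Georgiopoulos, and Heileman (1995) studied how stabilization depends on the choice parameter $\alpha$. With fast learning, they proved that a binary list is learned in one presentation if $\alpha\le\rho/(1-\rho)$. They also observed that their argument gives no explicit positive range of $\alpha$ for analog patterns. Later work described the order of search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996), the learning of lists for very large $\alpha$ (Georgiopoulos, Dagher, Heileman, & Bebis, 1999), and the regions in which a category can be chosen (Anagnostopoulos & Georgiopoulos, 2002). Closest to our question is the critique of Sarle (1995), who argued that the categories depend on the order of the data and are not statistically consistent. To our knowledge, none of this work decides whether a single run on a stationary analog source settles on any categorization at all.

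We prove that it does not, for independent inputs whose density on the unit cube is bounded above and below. The result (Theorem 5.2) holds almost surely, in every dimension, for all $\alpha>0$ and $\rho<1$, and for both fast and fast-commit slow-recode learning. It applies even to runs that satisfy both formal stability conditions, and such runs have positive probability.

The mechanism combines two access rules from Proposition 4.1 of Huang et al. (1995). Geometrically, templates are boxes. A pattern inside one box may choose a smaller box nearby, which then grows. This forces the boxes in use toward a common size. But among the boxes that contain a pattern, the smallest is preferred. The category of a pattern in an overlap therefore depends on the sign of a difference that tends to zero. The main work is to prove that this sign keeps changing.

Section 2 fixes the notation. We then treat template properties (Section 3), the frequency of weight changes (Section 4), and access properties (Section 5).

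## 2. PRELIMINARIES—NOTATION

A pattern $y\in Q=[0,1]^M$ is presented as $\mathbf I=(y,1-y)$. A committed node $j$ with template $\mathbf W_j$ receives the input
$$T_j=\frac{|\mathbf I\wedge\mathbf W_j|}{\alpha+|\mathbf W_j|},$$
where $\wedge$ is the componentwise minimum and $|\cdot|$ is the sum of the components. An uncommitted node receives $M/(\alpha+2M)$. Nodes are committed in order of index. They are searched in decreasing order of input, with ties going to the smaller index.

The first node with $|\mathbf I\wedge\mathbf W_j|\ge\rho M$ *codes* $y$. An uncommitted node always passes this test and takes the template $\mathbf I$. A committed node is updated to $(1-\beta)\mathbf W_j+\beta(\mathbf I\wedge\mathbf W_j)$. Thus $\beta=1$ is fast learning and $\beta<1$ is fast-commit slow-recode learning.

Unless stated otherwise, we assume:

1. $M\ge1$, $\alpha>0$, $0\le\rho<1$ and $0<\beta\le1$.
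2. An uncommitted node is always available.
3. The inputs are independent, with a common density $f$ such that $0<f_1\le f\le f_2<\infty$ on $Q$.

"Time $n$" refers to the state after $n$ inputs. Let $J_n(y)$ be the node that would code $y$ at time $n$, with $J_n(y)=0$ if that node is uncommitted. A pattern is *unstable* if $J_n(y)$ is not eventually constant. It is *active* in a given state if presenting it would change a weight.

Write $\mathbf W_j=(u_j,1-v_j)$. As in Carpenter et al. (1991), node $j$ corresponds to the box $R_j=\prod_i[u_{ji},v_{ji}]$. The *size* of the node or box is
$$s_j=\sum_i(v_{ji}-u_{ji})=M-|\mathbf W_j|,$$
so a small box is a large template. All distances are $\ell_1$ distances, and $d_j=d_j(y)=d(y,R_j)$. Then $|\mathbf I\wedge\mathbf W_j|=M-s_j-d_j$. Learning moves each face that $y$ lies beyond a fraction $\beta$ of the way to $y$, and so increases $s_j$ by $\beta d_j$.

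Put
$$K=\alpha+M,\qquad \Lambda=K/\alpha,\qquad L=\min\{(1-\rho)M,\;M^2/K\}.$$
Note that $0<L<M$. The *level* of node $j$ at $y$ is $\varphi_j(y)=\varphi(s_j,d_j)$, where
$$\varphi(s,d)=s+\frac{(K-s)d}{\alpha+d}.$$
For $s,d\ge0$ with $s+d\le M$, direct calculation gives
$$s+d\le\varphi\le s+\Lambda d,\qquad 0<\partial_s\varphi\le1,\qquad \Lambda^{-1}\le\partial_d\varphi\le\Lambda. \tag{1}$$

**LEMMA 2.1.** *A node with $s_j+d_j>L$ cannot code $y$, so all sizes are at most $L$. If the least level at $y$ is at most $L$, then a node of least level codes $y$ without any reset, and its new size is at most that level. This applies in particular when $y$ lies in some box.*

*Proof.* We have $T_j=1-\alpha/(K-\varphi_j)$, so nodes are searched in increasing order of level. Node $j$ precedes the uncommitted nodes exactly when $\varphi_j\le M^2/K$. It passes the vigilance test exactly when $s_j+d_j\le(1-\rho)M$. The assertions now follow from (1). ■

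We use Lemma 2.1 and (1) without further comment. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M,\alpha,\beta,\rho,f_1,f_2$, and on the numbers $N$ and $\kappa$ where these occur.

Let $Q_b=[b,1-b]^M$ for $0\le b\le1/4$. *Area* means $(M-1)$-dimensional measure, a point having area 1 when $M=1$. The *core* of a box is the concentric box with half its side lengths. For a box $H$, let $a(H)$ be its volume divided by its shortest side.

**LEMMA 2.2.**

(a) *For boxes $H,R$ and $x\ge0$, the set $\{y\in H:x<d(y,R)\le x+G\}$ has volume at most $2Ma(H)G$.*

(b) *Let $U\subset Q_b$ be closed and contain a cube of side $\kappa$. Suppose that $\{y\in Q_b:d(y,U)\ge G\}$ has a projection of area at least $a$ along some coordinate axis. Then*
$$\operatorname{vol}\{y\in Q_b:G/2<d(y,U)<G\}\ge c_0aG,\qquad c_0=(4M\kappa^{-M}+2)^{-1}.$$

*Proof.* (a) Each point of the set is outside the range of $R$ in some coordinate $i$. On a line in direction $i$, the distance changes at unit speed on either side of that range. The points in question therefore occupy length at most $2G$. Integrate, and sum over $i$.

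(b) Let $V$ be the volume in question. Let $w$ be the function $2d(y,U)/G-1$ truncated to $[0,1]$. Integrating over $Q_b$, we have $\int|\partial_kw|\le2V/G$ for each $k$. Since $w=0$ on $U$, joining pairs of points one coordinate at a time gives the Poincaré inequality
$$\kappa^M\!\int w\le\iint|w(x)-w(y)|\le\sum_k\int|\partial_kw|\le 2MV/G.$$
On a line in direction $i$ on which $w$ attains 1, we have $1\le2\int w+\int|\partial_iw|$. Integrating over these lines gives $a\le(4M\kappa^{-M}+2)V/G$. ■

**LEMMA 2.3.**

(a) *Let $X_t\ge0$ be nonincreasing and determined by the first $t$ inputs, and let $0<c<1$. Call $t$ productive for $X$ if, given these inputs, $X_{t+1}\le(1-c)X_t$ with probability at least $cX_t$. The expected number of productive times with $X_t\ge x$ is at most $1/(c^2x)$.*

(b) *Let the event $A_n$ be determined by the first $n$ inputs. Suppose that on $A_n$ the event $C_n$ has conditional probability at least $p$ given these inputs. Then for every event $E$,*
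$$\Pr(E\cap C_n)\ge p\Pr(E\cap A_n)-o(1).$$

*Proof.* (a) Put $x_k=x(1-c)^{-k}$. At each productive time in the band $[x_k,x_{k+1})$, the process leaves the band for good with probability at least $cx_k$. Sum $1/(cx_k)$ over $k\ge0$.

(b) Replace the indicator of $E$ by its conditional expectation given the first $n$ inputs. By Lévy's zero–one law, the error tends to zero in mean. ■

## 3. TEMPLATE PROPERTIES

Proposition 3.1 shows that every new node takes over a ball of fixed radius. Theorem 3.1 describes the templates when only finitely many nodes are committed. Proposition 3.2 shows that this case occurs for all parameter values.

Let $\Omega$ be the event that only finitely many nodes are ever committed. The *limit box* of a node is the closure of the union of its successive boxes.

**PROPOSITION 3.1.** *Immediately after an input $y_0$ commits a node, this node codes every pattern within distance $L/(2\Lambda)$ of $y_0$.*

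*Proof.* All older nodes have level greater than $L$ at $y_0$, hence greater than $L/2$ on this ball. The new node has level at most $L/2$ there. ■

**THEOREM 3.1.** *Almost surely on $\Omega$, the limit boxes of least size cover $Q$. From some time on, no other node is chosen by any pattern. All limit boxes have positive side lengths.*

*Proof.* Call a node minimal if its limit size has the least value $s^*$. Let $U$ be the union of the limit boxes of the minimal nodes. If other nodes exist, choose $\eta>0$ so small that their limit sizes exceed $s^*+3\Lambda\eta$. This number is then below $L$. At late times, these nodes cannot code a pattern within $3\eta$ of the current box of a minimal node.

Suppose that $U\ne Q$. For small $\eta$, the relatively open set $\{\eta<d(y,U)<2\eta\}$ is nonempty. Almost surely every nonempty open set receives infinitely many inputs. Each late input in this set is coded by a minimal node and increases its size by at least $\beta\eta$. This is impossible, so $U=Q$. At late times every pattern is therefore within $\eta$ of the box of a minimal node, which proves the second assertion.

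Finally $s^*>0$, so every box has changed since it was committed. Almost surely any two inputs differ in every coordinate, so the first change makes all sides positive. ■

**REMARKS.** Corollary 3.1 of Huang et al. (1995) limits the number of template sizes for binary patterns when $\alpha$ is large. On $\Omega$, a single limiting size remains in use for every $\alpha>0$.

**PROPOSITION 3.2.** *The event $\Omega$ has positive probability. If $\rho>1/2$, then with positive probability $\Omega$ occurs, each limit box contains a point that lies in no other, and the set of points interior to at least two limit boxes has volume greater than $1-(2-2\rho)^M$.*

*Proof.* For $0<\ell<L/M$ with $\ell\ne1/2$, put
$$k=\max\{2,\lceil2/\ell\rceil-2\},\qquad w=(1-\ell)/(k-1).$$
Consider the intervals $[rw,rw+\ell]$ for $0\le r<k$. If $\ell>1/2$ there are two of them, and if $\ell<1/2$ then $\ell/2<w<\ell$. In both cases they cover $[0,1]$, consecutive intervals overlap, no three meet, and each has a portion met by no other. Since $w\ge\min\{\ell/2,1-\ell\}$, we can fix $\ell$ so close to $L/M$ that $M\ell+w>L$. Products of these intervals give $k^M$ *model cubes*.

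*Step 1: reaching the model.* Let $\eta$ be small. List the cubes lexicographically, and shrink the $r$th by a margin $\eta_r$ on every side, where $0<\eta_1<\eta_2<\dots<\eta$. For each shrunken cube in turn, present its upper corner. This point is at distance at least $w-\eta$ from all earlier boxes, so it commits a node. Then extend the new box to the shrunken cube by small steps along the diagonal. The new node codes these inputs because it remains strictly smaller than all earlier nodes.

All these decisions rest on strict inequalities and survive small perturbations of the inputs. So with positive probability we reach a state with $k^M$ boxes, each inside its model cube and with every face within $\eta$ of the model face.

*Step 2: staying near the model.* Call a face *outer* if its model face lies in $\partial Q$. Let $g_t$ be the largest, and $Y_t$ the sum, of the distances from the outer faces to the corresponding faces of $Q$. If $2\eta<\ell-w$, the boxes cover $[g_t,1-g_t]^M$. The uncovered patterns thus have volume at most $2Mg_t$, and each is within $Mg_t$ of a box.

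Fix a small $\varepsilon<L-M\ell$, and take $\eta$ much smaller. Stop the process when the largest size first exceeds $M\ell+\varepsilon$. Until then the least level is everywhere at most $M\ell+\varepsilon+\Lambda M\eta\le L$, so no node is committed. Only an uncovered input can increase the largest size, and by at most $\Lambda Mg_t$. The expected increase in one step is at most $Cg_t^2$.

Until stopping, all faces stay within $2\varepsilon$ of the model, and sizes differ by at most $2\varepsilon$. Each outer face therefore has a patch of fixed area at a fixed distance from all other boxes, and its node codes the patterns between this patch and $\partial Q$. Apply this to a face at distance $g_t$. With probability at least $cg_t$, the next input decreases $Y_t$ by at least $\beta g_t/2$.

Hence the expected sum of $g_t^2$ before stopping is at most $C\eta$, with $C$ independent of $\eta$. The probability of ever stopping is at most $C\eta/\varepsilon<1$. This proves that $\Pr(\Omega)>0$.

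If $\rho>1/2$, then $\ell<1-\rho<1/2$. The points of $[0,1]$ that lie in just one interval have total length $2-k\ell\le2\ell<2-2\rho$. The points that lie in just one model cube therefore have volume less than $(2-2\rho)^M$. Taking $\varepsilon$ small proves the second assertion. ■

## 4. FREQUENCY OF WEIGHT CHANGES

Theorem 4.1 states that, while the number of nodes is fixed, the active set at time $n$ has volume $O(1/n)$ in probability. Section 5 needs this bound without a logarithmic factor. We begin with two lemmas about a state with $N$ boxes.

**LEMMA 4.1.** *If no node is added and each box grows in size by at most $x$, then the volume of the active set increases by at most $Cx$.*

*Proof.* Let $y$ be newly active. In the old state it was coded by a node $k$ whose box contained it, so all old levels at $y$ were at least $s_k$. In the new state it is coded by a node $j$ whose box does not contain it, at a level of at most $s_k+x$. By (1), the old level satisfies
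$$s_k\le\varphi_j(y)\le s_k+(\Lambda+1)x.$$
This confines the old distance $d_j(y)>0$ to an interval of length $\Lambda(\Lambda+1)x$. Apply Lemma 2.2(a), and sum over $j$ and $k$. ■

**LEMMA 4.2.** *Let all boxes lie in $Q_b$, and let $H\subset Q_b$ be an open box. Suppose that at least half of the core of $H$ is coded, at levels at most $L$, by nodes whose boxes miss $H$. Then there is a box $H^*$, obtained from $H$ by replacing its lower endpoint in some coordinate $i$ by some $v_{li}$, or its upper endpoint by some $u_{li}$, such that:*

(a) $\operatorname{vol}H^*\ge c\operatorname{vol}H$;

(b) *there is a subset of $Q_b$ of volume at least $c\operatorname{vol}H^*$, each pattern of which moves this endpoint so as to multiply $\operatorname{vol}H^*$ by at most $1-c$.*

*Proof.* One node $j$ codes at least a fraction $1/N$ of the given part of the core. Its box is separated from $H$ in some coordinate $i$. Let $(e^-,e^+)$ be the corresponding side of $H$. By symmetry, assume that $v_{ji}\le e^-$. Put
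$$a=\operatorname{vol}H/(e^+-e^-),\qquad \Delta_k=e^+-v_{ki}.$$
Call node $k$ *$\gamma$-pulled* if $\Delta_k>0$ and there is a set of lines through $H$ in direction $i$, of cross-sectional area at least $\gamma a$, with the following property. Each line contains a pattern $y$ with $v_{ki}+\gamma\Delta_k\le y_i\le e^+$ that $k$ codes at a level at most $L$. Node $j$ is $\gamma$-pulled with $\gamma=2^{-M-1}/N$.

Suppose that $k$ is $\gamma$-pulled, and take such a $y$. For $0<t\le\gamma\Delta_k$, let $z$ be obtained by decreasing $y_i$ by $t$. The level of $k$ decreases, so $z$ is coded by a node $l$ of least level, and this level is at most $L$. Since $1-T=(\alpha+d)/(K-s)$ for every node,
$$\frac tK\le T_k(z)-T_k(y)\le T_l(z)-T_l(y)\le\frac{\max\{y_i-v_{li},0\}}{\alpha}.$$
Thus $y_i-v_{li}\ge t/\Lambda$.

The $N+1$ intervals $[t_0/\Lambda,4t_0)$, where $t_0=\frac12\gamma\Delta_k(4\Lambda)^{-r}$ and $0\le r\le N$, are disjoint. Choose one that contains none of the $N$ numbers $y_i-v_{li}$. For $t_0<t<2t_0$, the node $l$ that codes $z$ then satisfies
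$$z_i-v_{li}\ge2t_0\ge\gamma'\Delta_k,\qquad\gamma'=\gamma(4\Lambda)^{-N}.$$
Since $e^+-z_i\le\Delta_k$, we also have $z_i-v_{li}\ge\gamma'\Delta_l/2$. Integrating over the lines, we find one node $l$ that codes a set of such patterns $z$ of volume at least $\gamma\gamma'a\Delta_k/(2N)$.

If $\Delta_l\le\Delta_k$, replace $e^-$ by $v_{li}$. The new box has volume between $\gamma'a\Delta_k$ and $a\Delta_k$, and each of these patterns reduces it by a fraction at least $\beta\gamma'/2$. If $\Delta_l>\Delta_k$, then $l$ is $\gamma\gamma'/(2N)$-pulled, and we repeat the argument with $l$. Starting from $j$, this ends within $N$ rounds, and $\Delta_k\ge e^+-e^-$ throughout. ■

**THEOREM 4.1.** *Fix $N$, $\kappa>0$ and $\varepsilon>0$. Let the inputs be independent and supported on $Q_b$, with a common density between $f_1$ and $2f_2$ there. Let $E_n$ be the event that at all times in $[n/2,n]$ there are exactly $N$ boxes, with all sides at least $\kappa$. There is a constant $B$, independent of $b$ and of the density, such that for all large $n$, uniformly in both,*
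$$\Pr\big(E_n\text{ occurs and the active patterns in }Q_b\text{ at time }n\text{ have volume}>B/n\big)\le\varepsilon.$$

*Proof.* We prove the following statement by downward induction on $r=N,\dots,0$.

> For every $\varepsilon>0$ there is $\theta\in(0,1/2]$ with the following property. For large $n$ and $m=\lfloor\theta n\rfloor$, the first $n-m$ inputs determine a set $F$ of $r$ nodes and a number $\tau\le L$. Outside an event of probability $\varepsilon$, the event $E_n$ implies that throughout $[n-m,n]$ the nodes in $F$ have size at most $\tau$, while the other nodes have size at least $\tau$ and do not change.

For $r=N$, take $\theta=1/2$ and $\tau=L$. Assume the statement for some $r\ge1$. Condition on a history up to time $n-m$ with $N$ boxes, all sides at least $\kappa$, and sizes ordered as stated. Let $\zeta$ be the first later time at which a node is committed, a node outside $F$ changes, or a size in $F$ exceeds $\tau$.

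For $t<\zeta$, let $U_t$ be the union of the boxes of $F$. A *hole* is an open box in $Q_b$ that misses $U_t$. Call it *large* if its volume is at least $B'/m$, where $B'$ will be chosen below. Let $a_t$ be the maximum of $a(H)$ over large holes, or 0 if there are none. Put
$$X_t=a_t\sum_{j\in F}(\tau-s_j)$$
for $t<\zeta$, and $X_t=0$ afterward. Boxes only grow, so $X_t$ is nonincreasing.

A *frame* is a choice, in each coordinate $i$, of a lower endpoint from $b,v_{1i},\dots,v_{Ni}$ and an upper endpoint from $1-b,u_{1i},\dots,u_{Ni}$. There are $(N+1)^{2M}$ frames. Each defines a possibly empty box, whose volume is nonincreasing in time. Every hole that is maximal under inclusion is the box of a frame.

*Step 1: $X_t$ becomes small.* Suppose that $X_t\ge B'/m$. Let $H$ be a maximal large hole with $a(H)=a_t$.

*Case 1. The least level is below $\tau$ on at least half of the core of $H$.* These patterns are coded by nodes of $F$. By Lemma 4.2, $t$ is productive for the volume of some frame, and this volume is at least $cB'/m$.

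*Case 2. Otherwise.* Among the sizes in $F$ together with $\tau$, there are consecutive values $\sigma<\sigma'$ with
$$\sigma'-\sigma\ge N^{-2}\sum_{j\in F}(\tau-s_j).$$
Let $U'$ be the union of the boxes of size at most $\sigma$, and put $G=(\sigma'-\sigma)/\Lambda$. A pattern with $d(y,U')<G$ has least level below $\sigma'\le\tau$, so it is coded by a node of size at most $\sigma$. In particular, $d(y,U')\ge G$ on at least half of the core of $H$. The projection of that part along the shortest side of $H$ has area at least $2^{-M}a_t$.

By Lemma 2.2(b), the next input satisfies $G/2<d(y,U')<G$ with probability at least $ca_tG\ge cX_t$. Such an input increases a size in $F$ by at least $\beta G/2$. Hence $t$ is productive for $X$.

By Lemma 2.3(a), the expected number of times with $X_t\ge B'/m$ is at most $Cm/B'$. Since $X_t$ is monotone, with probability at least $1-C/B'$ we have $X_t<B'/m$ for all $t\ge n-m/2$.

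*Step 2: one more node stops changing.* Suppose that $t<\zeta$ and $X_t<B'/m$. Call a pattern *external* if it lies outside $U_t$ and would be coded by a node $j\in F$ without causing $\zeta$. Such a pattern has $0<d_j\le(\tau-s_j)/\beta$.

Up to a null set, the hyperplanes through the faces divide $Q_b\setminus U_t$ into at most $(2N+1)^M$ holes. Those that are not large have total volume at most $CB'/m$. In each large one, Lemma 2.2(a) bounds the volume of the external patterns by $2MX_t/\beta$. So the next input is external with probability at most $CB'/m$.

Choose $B'$ large, and then $\theta'$ much smaller than $\theta/B'$. With an arbitrarily small additional exceptional probability, either $\zeta\le n$ or none of the last $m'=\lfloor\theta'n\rfloor$ inputs is external.

Let $k$ be a largest node of $F$ at time $n-m'$, and let $\tau'$ be its size. If $\zeta>n$ and no external input occurs, every change in the last $m'$ steps is caused by an input in $U_t$. By induction on time, such an input has least level at most $\tau'$, and so the sizes in $F$ stay at most $\tau'$. Thus $k$ does not change. This proves the statement for $r-1$, with $F\setminus\{k\}$ and $\tau'$.

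*Step 3: conclusion.* Take $r=0$. Outside an event of probability $\varepsilon/2$, the event $E_n$ implies that no weight changes in the last $m=\lfloor\theta n\rfloor$ steps. The probability that nothing changes in these steps although the active volume exceeds $B/n$ is at most $(1-f_1B/n)^m$. For large $B$ this is below $\varepsilon/2$. ■

## 5. ACCESS PROPERTIES

Lemma 5.1 shows that, in a suitable state, a bounded number of inputs can reorder the boxes by size. Theorem 5.1 deduces the behavior of the network on $\Omega$, and Theorem 5.2 is the main result. The idea is to use times at which a thin layer along $\partial Q$ has not yet received an input. This has probability bounded away from zero, and it leaves room for growth much larger than the remaining differences in size.

A state is *$\kappa$-regular* if all sides exceed $\kappa$ and, in each coordinate, any two endpoints of boxes differ either by less than $\kappa/(10M)$ or by more than $\kappa$. Two nodes are *twins* if all their corresponding endpoints differ by less than $\kappa/(10M)$. This is an equivalence relation, and each node is its own twin.

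Given $N$, $\kappa$ and $B$, choose $\Gamma$ with $c_0\kappa^{M-1}\Gamma>B$. Define
$$G=\frac\Gamma n,\quad A=N\Lambda G,\quad \delta=\frac{G+\Lambda A}{\beta},\quad \lambda=2\Lambda\delta,\quad b=2(A+3\lambda). \tag{2}$$
All five quantities are constant multiples of $1/n$.

The state at time $n$ is *calm* if it is $\kappa$-regular, it has exactly $N$ boxes, all of them lie in $Q_b$, and the active patterns in $Q_b$ have volume at most $B/n$. It is *saturated* if the least size $s_{\min}$ exceeds $L-b/2$.

List the nodes by increasing size, and stop at the first gap of at least $\Lambda G$ between consecutive sizes, if there is one. The nodes listed form the *cluster* $\mathcal C_n$. Their sizes are at most $s_{\min}+A$.

**LEMMA 5.1.** *There is $p>0$, independent of $n$, with the following properties for large $n$ and every calm state at time $n$. If the state is saturated, then with probability at least $p$ a new node is committed by time $2n$. Otherwise, with twins defined at time $n$:*

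(a) *The patterns of $Q_b$ at a distance in $(0,G)$ from the union of the cluster boxes have volume at most $B/n$.*

(b) *For each $j\in\mathcal C_n$, with probability at least $p$, node $j$ is at time $2n$ strictly smaller than every node that is not its twin.*

(c) *For each $j\in\mathcal C_n$ and each $i$, with probability at least $p$, some twin $l$ of $j$ has $v_{li}(2n)>v_{ji}(n)+G$.*

*Proof.* Constants may now also depend on $B$ and $\Gamma$. Suppose that a rule prescribes successively at most $q=O(1)$ *targets*. Each target is a set of active patterns of volume at least $c/n$, and a hit in it enlarges a box by at most $C/n$. The active set in $Q$ initially has volume at most $B/n+2Mb$. By Lemma 4.1, its volume stays at most $C/n$ while the rule is followed.

Divide the next $n$ steps into blocks of length $\lfloor n/q\rfloor$. In a block, the probability that one input hits the target and all others are inactive is at least
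$$\lfloor n/q\rfloor\,(f_1c/n)\,(1-f_2C/n)^n,$$
which is bounded away from zero. So is the probability that all unused steps are inactive. Hence, with probability bounded away from zero, the prescribed changes are exactly those that occur up to time $2n$.

In a saturated state, every pattern with $y_1\le b/2$ would commit a node. The same estimate shows that, with probability bounded away from zero, the first active input is such a pattern and arrives by time $2n$.

From now on the state is not saturated, so $s_{\min}+A+3\lambda\le L$. All winning levels below are at most this number.

(a) At such a pattern, the least level is below the largest cluster size plus $\Lambda G$. The pattern is therefore coded by a cluster node, whose box does not contain it. Hence it is active.

(b) We first observe that every non-twin $k$ of $j$ has a face that protrudes by more than $\kappa$ beyond the corresponding face of $R_j$. Otherwise each of its $2M$ faces would protrude by less than $\kappa/(10M)$, and one would be recessed by more than $\kappa$. This gives $s_k<s_j-4\kappa/5$, which contradicts $s_k\ge s_j-A$ for large $n$.

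We prescribe targets as long as some non-twin has size below $s_j+\lambda$. The twins of $j$ will not change, and no size will be raised above $s_j+2\lambda$. Each box thus grows by at most $A+2\lambda$, and stays at distance at least $\lambda$ from $\partial Q$.

Choose an interval $(\sigma,\sigma')\subset[s_j+\lambda,s_j+2\lambda]$ of length $\lambda/(N+1)$ that contains no size. Let $U$ be the union of the non-twin boxes of size at most $\sigma$, and put $G'=(\sigma'-\sigma)/\Lambda$. Take one of these boxes. From its protruding face, draw all perpendicular segments outward to $\partial Q$.

Along each segment, $d(y,U)$ passes from 0 to at least $\lambda\ge G'$ at speed at most 1. The points of the segments with $G'/2<d(y,U)<G'$ therefore have volume at least $\kappa^{M-1}G'/2$. They form the target.

On the target the least level is below $\sigma'$. The twins of $j$ are at distance more than $\kappa/2$, so for large $n$ their levels exceed $\sigma'$. A target pattern is thus coded by a non-twin of size at most $\sigma$. This size grows by at least $\beta G'/2$ and remains below $\sigma'$. After at most $2N(A+2\lambda)/(\beta G')=O(1)$ targets, all non-twins have size at least $s_j+\lambda$.

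(c) First carry out the rule in (b). If some twin already satisfies the inequality, stop. Otherwise take as the last target the patterns directly above the upper face of $R_j$ in coordinate $i$, with $\delta<d_j<2\delta$.

There $\varphi_j<s_j+\lambda$, so a twin $l$ codes the pattern, and $v_{li}<y_i$. Since $s_l\ge s_j-A$,
$$\varphi(s_l,d_l)\le\varphi(s_j,d_j)\le\varphi(s_l,d_j)+A.$$
By (1), $d_l\le d_j+\Lambda A$. The new value of $v_{li}$ is therefore at least
$$y_i-(1-\beta)(d_j+\Lambda A)\ge v_{ji}+\beta d_j-\Lambda A>v_{ji}+G.\qquad■$$

On $\Omega$, say that a limit box $X$ *leads* at time $n$ if some node with limit box $X$ is strictly smaller than all nodes with other limit boxes. Any fixed closed ball in the interior of $X$ eventually lies in every box that converges to $X$. When $X$ leads at a late time, this whole ball is therefore coded by one node with limit box $X$.

**THEOREM 5.1.** *Under assumptions 1–3, almost surely on $\Omega$ there is a family $\mathcal S$ of distinct limit boxes such that:*

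(a) *The members of $\mathcal S$ cover $Q$. Their interiors cover $(0,1)^M$, except possibly for a subset of finitely many affine subspaces of dimension $M-2$. There is no exception if $M=1$.*

(b) *Every member of $\mathcal S$ leads at infinitely many times.*

*Consequently some two members have intersecting interiors, and every pattern interior to two members is unstable.*

*Proof. Step 1: types.* By Theorem 3.1, almost every outcome in $\Omega$ admits integers $N,n_0$ and a rational $\kappa>0$ such that:

- from time $n_0$ on there are exactly $N$ boxes, and their limits have positive sides;
- in each coordinate, distinct members of the set consisting of 0, 1 and the limit endpoints differ by more than $2\kappa$;
- from time $n_0$ on, each endpoint differs from its limit by less than $\kappa/(20M)$.

The states from time $n_0$ on are then $\kappa$-regular, and two nodes are twins exactly when they have the same limit box.

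A *type* records $N,n_0,\kappa$, all order relations among 0, 1 and the limit endpoints in each coordinate, and the set of nodes whose limit boxes lead infinitely often. There are countably many types. Whether the limit boxes of a given set of nodes satisfy (a) and (b) depends only on the type. So fix a type whose event $E$ has positive probability.

*Step 2: calm states occur.* Take $B$ from Theorem 4.1 with $\varepsilon=\Pr(E)/2$, and then define $b$ by (2). This order of choices is possible because $B$ does not depend on $b$.

Let $D_n$ be the event that the first $n$ inputs lie in $Q_b$. Since $nb$ is constant, $\Pr(D_n)\ge(1-2Mf_2b)^n$ is bounded away from zero. Moreover,
$$\Pr(E\mid D_n)\to\Pr(E).$$
Indeed, this holds by independence for an event that depends on finitely many inputs. It extends to $E$ by approximation, because $\Pr(D_n)$ is bounded below. (This is mixing in the sense of Rényi, 1958.)

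Given $D_n$, the first $n$ inputs satisfy the hypothesis of Theorem 4.1 for large $n$. Also $E\subset E_n$ for $n\ge2n_0$. Thus the probability that $E$ occurs and the state at time $n$ is calm is bounded away from zero.

No node is committed late on $E$. By Lemmas 5.1 and 2.3(b), the probability that $E$ occurs and the state is calm and saturated therefore tends to zero. Writing $A_n$ for the event that the state is calm and not saturated, we obtain
$$\liminf_{n\to\infty}\Pr(E\cap A_n)>0. \tag{3}$$

Call a set $\mathcal C$ of nodes *recurrent* if
$$\limsup_{n\to\infty}\Pr(E\cap A_n\cap\{\mathcal C_n=\mathcal C\})>0.$$
By (3), such a set exists. We show that the limit boxes of any recurrent $\mathcal C$ form a suitable family $\mathcal S$.

*Step 3: property (b).* If the limit box of $j\in\mathcal C$ led only finitely often on $E$, the probability that $E$ occurs and this box leads at time $2n$ would tend to zero. This contradicts Lemmas 5.1(b) and 2.3(b).

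*Step 4: property (a).* The limit endpoints cut $Q$ into a grid of open cells whose sides exceed $2\kappa$. Consider an outcome in $E\cap A_n\cap\{\mathcal C_n=\mathcal C\}$, with $n$ large.

If some cell lay in no member of $\mathcal S$, it would contain a cube of side $\kappa$ at distance at least $\kappa/2$ from the cluster boxes and from $\partial Q$. Lemma 2.2(b) would then give the set in Lemma 5.1(a) a volume of at least $c_0\kappa^{M-1}G>B/n$. Hence $\mathcal S$ covers $Q$.

It remains to show that the open face $\Pi$ between any two adjacent cells is interior to some member. Suppose that it is not, and that $\Pi$ lies in the hyperplane $y_i=z$. Then no member contains both cells. Members that contain the lower cell have upper endpoint $z$, and members that contain the upper cell have lower endpoint $z$.

Among the cluster nodes of the first kind, let $j$ maximize $v_{ji}(n)$. Among those of the second kind, let $k$ minimize $u_{ki}(n)$. Then $v_{ji}(n)\le z\le u_{ki}(n)$. Consider the prism over the central part of $\Pi$ of side $\kappa$, strictly between these two heights. It meets no cluster box, and it lies directly above a face of $R_j$. If its height were at least $G$, the set in Lemma 5.1(a) would have volume at least $\kappa^{M-1}G>B/n$. Hence
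$$u_{ki}(n)<v_{ji}(n)+G.$$

Along a subsequence we may fix $j$ and $k$, keeping the probability of these outcomes bounded away from zero. The last inequality is determined by the first $n$ inputs. By Lemmas 5.1(c) and 2.3(b), with positive probability $E$ occurs and a twin of $j$ has upper endpoint greater than $u_{ki}(n)\ge z$ at time $2n$. This is impossible, because that endpoint increases to $z$. Property (a) follows.

Finally, each member has size at most $L<M$, so it has a face not contained in $\partial Q$. By (a), part of this face is interior to another member, and the two interiors intersect. A pattern interior to two members is unstable by (b). ■

**THEOREM 5.2 (Perpetual Recoding).** *Consider a Fuzzy ART architecture with complement coding, fast or fast-commit slow-recode learning, and an unlimited supply of nodes. Let $M\ge1$, $\alpha>0$ and $0\le\rho<1$. Let the inputs be independent, with a common density on $[0,1]^M$ that is bounded above and bounded away from zero. Then:*

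(a) *Almost surely there are a ball $Z\subset Q$, times $n_1<n_2<\cdots$, and committed nodes $j_1,j_2,\dots$ with $j_{r+1}\ne j_r$, such that $J_{n_r}=j_r$ on all of $Z$.*

(b) *There is $c>0$, depending on the parameters and the density, such that for all large $n$,*
$$\Pr\big(\operatorname{vol}\{y:J_n(y)\ne J_{2n}(y)\}\ge c\big)\ge c.$$

*Proof.* (a) On $\Omega$, take a closed ball interior to two members of $\mathcal S$, and late times at which they lead alternately. Outside $\Omega$, the inputs that commit nodes have an accumulation point $y^*$. Take a ball in $Q$ all of whose points are within $L/(4\Lambda)$ of $y^*$. By Proposition 3.1, infinitely many new nodes take over this ball in turn.

(b) By Proposition 3.2, some type has an event $E$ of positive probability. By (3), the probability that $E\cap A_n$ occurs and $\mathcal C_n$ is recurrent is bounded away from zero for all large $n$.

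For each recurrent set, fix two of its nodes $j,k$ whose limit boxes on $E$ are distinct and have intersecting interiors. On $E$, the box $Z=R_j(n)\cap R_k(n)$ has volume at least $\kappa^M$. After interchanging $j$ and $k$ if necessary, at least half of $Z$ is not assigned to twins of $j$ at time $n$. The interchange depends only on the state at that time.

On the event of Lemma 5.1(b), all of $Z$ is assigned to twins of $j$ at time $2n$. By Lemma 2.3(b), $J_n$ and $J_{2n}$ thus differ on a volume of at least $\kappa^M/2$ with probability bounded away from zero. ■

**COROLLARY 5.1.** *Under the hypotheses of Theorem 5.2, let $\rho>1/2$. With positive probability, only finitely many nodes are committed and the unstable patterns have volume greater than $1-(2-2\rho)^M$.*

*Proof.* On the event in Proposition 3.2, the covering family $\mathcal S$ must contain every limit box. Apply Theorem 5.1. ■

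**REMARKS.** (1) Theorem 5.2(b) rules out convergence of $J_n$ even in probability, with disagreement measured by volume. The ball in part (a) receives infinitely many inputs, so patterns on which the network was trained are among those recoded.

(2) On $\Omega$, the recoding changes which patterns are grouped together. Let $X$ and $Y$ be overlapping members of $\mathcal S$. Both lead infinitely often, so both have the least limit size, and neither contains the other. Take $y$ interior to both, and $y'$ interior to $X$ and outside $Y$. At late times, $y$ and $y'$ share a category when $X$ leads, and have different categories when $Y$ leads.

(3) By Lemma 2.1, a pattern in an overlap always has direct access to its current node. Its recoding produces no reset.

(4) The assumption $\alpha>0$ matters. Take $M=1$ and the conservative limit $\alpha\to0^+$, in which nodes are ranked by $d/(1-s)$. If interval 1 lies between the input and interval 2, then
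$$d_1/(1-s_1)\le d_1+s_1<d_2/(1-s_2),$$
and interval 1 passes the vigilance test whenever interval 2 does. The intervals therefore stay disjoint, and every covered pattern keeps its category. By Theorem 5.2, this property is lost for every positive $\alpha$.

## 6. SUMMARY

For independent inputs with a density bounded above and below on the cube, Fuzzy ART with fast or fast-commit slow-recode learning almost surely never settles on a categorization, for any $\alpha>0$ and $\rho<1$. If nodes are committed forever, each new node takes over a ball of fixed radius. If only finitely many are committed, the templates in use approach a common size, and a family of overlapping boxes that covers the input space keeps changing its order of precedence. Convergence of the weights, even with finitely many categories, thus does not imply a stable code.

These results concern on-line learning from an unending stream, and do not conflict with the stabilization of a finite list. The constants in Theorem 5.2 and the probability in Corollary 5.1 may be very small, and we have not estimated them. We have not treated densities that vanish, or slow learning at uncommitted nodes.

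## REFERENCES

Anagnostopoulos, G. C., & Georgiopoulos, M. (2002). Category regions as new geometrical concepts in Fuzzy-ART and Fuzzy-ARTMAP. *Neural Networks,* **15**, 1205–1221.

Brito da Silva, L. E., Elnabarawy, I., & Wunsch, D. C., II (2019). A survey of adaptive resonance theory neural network models for engineering applications. *Neural Networks,* **120**, 167–203.

Carpenter, G. A., & Grossberg, S. (1987). A massively parallel architecture for a self-organizing neural pattern recognition machine. *Computer Vision, Graphics, and Image Processing,* **37**, 54–115.

Carpenter, G. A., Grossberg, S., & Rosen, D. B. (1991). Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system. *Neural Networks,* **4**, 759–771.

Georgiopoulos, M., Dagher, I., Heileman, G. L., & Bebis, G. (1999). Properties of learning of a Fuzzy ART Variant. *Neural Networks,* **12**, 837–850.

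Georgiopoulos, M., Fernlund, H., Bebis, G., & Heileman, G. L. (1996). Order of search in Fuzzy ART and Fuzzy ARTMAP: Effect of the choice parameter. *Neural Networks,* **9**, 1541–1559.

Grossberg, S. (1976). Adaptive pattern classification and universal recoding: I. Parallel development and coding of neural feature detectors. *Biological Cybernetics,* **23**, 121–134.

Huang, J., Georgiopoulos, M., & Heileman, G. L. (1995). Fuzzy ART properties. *Neural Networks,* **8**, 203–213.

Moore, B. (1989). ART1 and pattern clustering. In D. S. Touretzky, G. Hinton, & T. Sejnowski (Eds.), *Proceedings of the 1988 Connectionist Models Summer School* (pp. 174–185). San Mateo, CA: Morgan Kaufmann.

Rényi, A. (1958). On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae,* **9**, 215–228.

Sarle, W. S. (1995). *Why statisticians should not FART.* Technical note. Cary, NC: SAS Institute.
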